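\documentclass[11pt]{article}
\usepackage[colorlinks]{hyperref}
\usepackage{amsmath, amssymb, amsthm, times, esint}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\numberwithin{equation}{section}

\def\P{\mathbb P}
\def\R{\mathbb R}
\def\T{\mathbb T}
\def\B{\mathbb B}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cK{\mathcal K}
\def\cL{\mathcal L}
\def\cP{\mathcal P}
\def\cR{\mathcal R}
\def\cT{\mathcal T}
\def\cW{\mathcal W}
\def\ev{\mathrm{ev}}
\def\od{\mathrm{od}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Prescribed eigenvalues and latent geometry\\ in dense random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
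Many graphons share the same eigenvalues. We ask which of them a dense random graph resembles once a large deviation has given it these eigenvalues. We answer this question for Erd\H{o}s--R\'enyi graphs conditioned on the eigenvalues and the edge density of a regular positive semidefinite graphon of degree greater than $1/2$. The conditioned graph has a unique limit, and the joint law of its nontrivial eigenfunctions is invariant under rotations of each eigenspace. If there is one nontrivial eigenvalue, of multiplicity $k$, the limit is a dot product graph on the sphere $\mathbb S^{k-1}$. Consequently, almost all graphs whose spectrum is close to that of a balanced assortative block model, with at least three blocks and density above $1/2$, are close to a spherical graphon and not to the block model. If $k=2$ and the eigenvalue is below its largest possible value, the circle survives a small splitting of the eigenvalue and becomes an analytic closed curve. For $k\ge2$, the threshold $1/2$ in the spherical result is sharp.
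\end{abstract}

\section{Introduction}

Let $W:[0,1]^2\to[0,1]$ be a graphon, i.e., a symmetric measurable function. In the $W$-random graph $\mathbb G(n,W)$, the vertices $1\le i<j\le n$ are joined independently, with probability equal to the mean of $W$ over $[\frac{i-1}n,\frac in]\times[\frac{j-1}n,\frac jn]$. We identify this graph with its $0/1$-valued step function $W^n$ and write $K_{W^n}$ for the corresponding integral operator. The sequence $W^n$ obeys a Large Deviation Principle (LDP) \cite{CV,DM}, which Ghandehari and Medvedev \cite{GM} transferred to the projection-valued spectral measure of $K_{W^n}$. In their examples the rare event is an excess of edges. It moves the eigenvalues but leaves the eigenspaces in place, and they observe that eigenvalues may cross as a result.

A spectral measure has two parts, the eigenvalues and the eigenspaces. In this paper we ask about the conditional behavior of the second part given the first. \emph{If a large deviation has produced prescribed eigenvalues, what are the most likely eigenspaces? What happens to them when two of the prescribed eigenvalues meet?} Eigenvalues do not determine a graphon \cite{HILS,BKN}, so the question is which member of an isospectral class is selected by entropy. We count the edge density among the spectral data, since for a graph it is the sum of the squared eigenvalues of $K_{W^n}$.

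We answer the question for constant $W$, when the prescribed data are those of a regular graphon of degree $\rho\in(1/2,1)$ whose other nonzero eigenvalues $t_1,t_2,\dots$ are positive. By complementation, this also covers degree below $1/2$ and negative $t_j$. Under this assumption we prove the following.
\begin{enumerate}
\item The conditioned graph has a unique limit. The joint law of the eigenfunctions belonging to the $t_j$ is invariant under the orthogonal group of each eigenspace. Hence a coincidence $t_i=t_j$, $i\ne j$, creates a continuous symmetry, and the limit is then not a step function (Theorem~\ref{thm.unique}).
\item If $t_1=\dots=t_k=t$ is the whole list, the limit is $\rho+kt\ip{u}{u'}$, where $u,u'$ are uniform on $\mathbb S^{k-1}$ (Theorem~\ref{thm.sphere}).
\item If the list is $t_1,t_2$, both sufficiently close to some $t_0\in(0,(1-\rho)/2)$, the limit is a dot product graph on an analytic closed curve (Theorem~\ref{thm.ring}). Thus geometry appears for an open set of pairs $(t_1,t_2)$, including pairs for which no symmetry enforces it.
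\end{enumerate}
For example, the balanced random tripartite graph with edge probability $1/2$ has limiting eigenvalues $\frac13,-\frac16,-\frac16$. Almost every graph with approximately this spectrum is close to the ring network $\frac13(1-\cos2\pi(x-y))$.

Earlier work on spectral large deviations of dense graphs concentrates on the largest eigenvalue \cite{LZ,CHHS,BCGPS}; see \cite{BG} for the second eigenvalue of sparse graphs. The closest results on conditional structure concern prescribed subgraph densities. There the entropy maximizers were shown to be step functions for edges and stars \cite{KRRS} and in parts of the edge--triangle model \cite{RS,NRS}. Extremal tuples of eigenvalues are also realized by step functions \cite{Lu}. Graphons that are not step functions do arise when the constraints leave no alternative \cite{LS}. In our setting every finite list of eigenvalues is realized by step functions, and it is entropy that rejects them. Krioukov \cite{Kri} argued at the physical level of rigor that maximizing entropy under clustering constraints produces latent geometry. We know of no earlier result of this kind for prescribed eigenvalues.

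The first two results rest on the observation that the rate function is strictly convex in the \emph{law} of the eigenfunctions. The positivity behind this is classical \cite{Sch,Welch}, and the passage from convexity to a spherical shell is familiar for interaction energies \cite{DLM}. The third result is the main technical contribution. The interaction kernel is analytic, so the linearized equation for the density along the curve is infinitely smoothing, and minimizers for analytic kernels can well be discrete \cite[Theorem~5.1]{BGMPV}. We handle this by parametrizing the unknown curve so that the nearest complex singularities of the kernel do not move.

Section~\ref{sec.graphons} rewrites the problem in terms of probability measures on a ball. Uniqueness and the explicit solutions are obtained in Section~\ref{sec.unique}, and the splitting of a double eigenvalue is treated in Section~\ref{sec.ring}. Section~\ref{sec.ldp} draws the conclusions for random graphs and their eigenvectors. In Section~\ref{sec.example} we apply them to block models and small-world graphs and examine the threshold $1/2$. Section~\ref{sec.discuss} lists what remains open.

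\section{Graphons, spectra, and latent measures}\label{sec.graphons}

\subsection{Basic spaces}
Let $\cW_0$ be the set of graphons and $\widehat\cW_0$ the compact metric space obtained by identifying graphons at cut distance $\delta_\Box$ zero. Two graphons are identified if and only if they have the same homomorphism densities, or equivalently a common pullback under measure-preserving maps \cite{Lov}. The positive eigenvalues of $K_V$ are denoted by $\lambda_1\ge\lambda_2\ge\dots$ and the negative ones by $\lambda_{-1}\le\lambda_{-2}\le\dots$, both lists being padded with zeros. We put $\cL(V)=\iint V$.

For $W$ bounded away from $0$ and $1$, define
\begin{gather*}
R(a\Vert b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b},\\
\Upsilon(V,W)=\iint R(V\Vert W),\qquad I_W(\widehat V)=\inf_{V\in\widehat V}\Upsilon(V,W).
\end{gather*}
For a constant $p\in(0,1)$, we have $I_p(\widehat V)=\Upsilon(V,p)$ for every representative $V$, and $I_p$ is lower semicontinuous \cite{CV}. If $\cL(V)=\rho\in(0,1)$, expanding the logarithms gives
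\begin{equation}\label{split}
\Upsilon(V,W)=\Upsilon(V,\rho)+\Upsilon(\rho,W)-\iint(V-\rho)\log\frac W{1-W}.
\end{equation}

\subsection{Isospectral classes}
We compare spectral data by the pseudometric
$$
d(V,U)=\max\Big\{\sup_j|\lambda_j(V)-\lambda_j(U)|,\ |\cL(V)-\cL(U)|\Big\}.
$$
It is continuous on $\widehat\cW_0$, by the min--max principle and the bound $\|K_V-K_U\|\le C\|V-U\|_\Box^{1/2}$ \cite[Lemma~E.6]{Jan}. Thus the class $\cC(U)=\{V:\ d(V,U)=0\}$ has compact image $\widehat\cC(U)$ in $\widehat\cW_0$.

\begin{df}
A graphon $V^*$ is \emph{typical} for $(U,W)$ if $\widehat V^*$ is the only minimizer of $I_W$ on $\widehat\cC(U)$. By \eqref{split}, this property is the same for all constant $W\equiv p\in(0,1)$. In that case we say that $V^*$ is \emph{typical for $U$}.
\end{df}

Suppose $U$ is regular of degree $\rho$, i.e., $K_U1=\rho$. Then $\lambda_1(U)=\cL(U)=\rho$. The nonzero eigenvalues of $K_U$ on $1^\perp$ will be called \emph{nontrivial}. If $V\in\cC(U)$, then $\ip{1}{K_V1}=\lambda_1(V)$, so $1$ is an eigenfunction of $K_V$. Hence $\cC(U)$ consists of the regular graphons of degree $\rho$ with the same nontrivial eigenvalues as $U$. In particular, $V^*$ is typical for $U$ if and only if $1-V^*$ is typical for $1-U$.

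Our main assumption is the following.
\begin{description}
\item[(A)] $U$ is regular of degree $\rho\in(1/2,1)$, and its nontrivial eigenvalues $t_1\ge t_2\ge\dots$ are positive. Their number $k\ge1$, counted with multiplicity, may be infinite.
\end{description}

\subsection{Latent measures}
Put
$$
\kappa=1-\rho,\qquad\beta=\kappa/\rho,\qquad s_j=t_j/\kappa,\qquad S=\operatorname{diag}(s_j).
$$
Then $R(\rho+\kappa u\Vert\rho)=\kappa h(u)$, where
\begin{equation}\label{h}
\begin{split}
h(u)&=(1-u)\log(1-u)+\beta^{-1}(1+\beta u)\log(1+\beta u)\\
&=\sum_{m\ge2}c_mu^m,\qquad c_m=\frac{1+(-1)^m\beta^{m-1}}{m(m-1)}.
\end{split}
\end{equation}
The series converges absolutely for $|u|\le\min\{1,1/\beta\}$. Under (A) we have $\beta<1$, so all $c_m$ are positive.

Let $\B$ be the closed unit ball of $\R^k$, or of $\ell^2$ if $k=\infty$. Let $\cP_S$ be the convex set of Borel probability measures on $\B$ with mean zero and covariance $S$. For a finite signed measure $\mu$ on $\B$ define the potential, the energy, and the moment tensors by
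$$
\Pi_\mu(z)=\int h(\ip z{z'})\,d\mu(z'),\qquad E(\mu)=\int\Pi_\mu\,d\mu,\qquad M_m(\mu)=\int z^{\otimes m}d\mu(z).
$$
Since $\ip z{z'}^m=\ip{z^{\otimes m}}{z'^{\otimes m}}$, we have
\begin{equation}\label{moments}
E(\mu)=\sum_{m\ge2}c_m\|M_m(\mu)\|^2.
\end{equation}

\begin{lem}\label{lem.latent}
Assume (A). Then $V\in\cC(U)$ if and only if
\begin{equation}\label{dot}
V(x,y)=\rho+\kappa\ip{v(x)}{v(y)}\quad\mbox{a.e.}
\end{equation}
for a measurable $v:[0,1]\to\B$ whose law $\mu$ lies in $\cP_S$. Every $\mu\in\cP_S$ arises in this way and determines a single class $\widehat V_\mu$. Moreover,
\begin{equation}\label{rate}
I_p(\widehat V_\mu)=R(\rho\Vert p)+\kappa E(\mu).
\end{equation}
\end{lem}
\begin{proof}
Let $V\in\cC(U)$. Choose real orthonormal eigenfunctions $f_j\perp1$ for the eigenvalues $t_j$ and put $v_j=\sqrt{s_j}f_j$. Then $V-\rho=\kappa\sum_jv_j\otimes v_j$ in $L^2$. Averaging over $A\times A$ for an interval $A$, we get
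$$
\sum_j\Big(\fint_Av_j\Big)^2=\kappa^{-1}\fint_{A\times A}(V-\rho)\le1.
$$
The Lebesgue differentiation theorem and Fatou's lemma give $|v|\le1$ a.e. The mean and the covariance of $v$ are as required. Conversely, \eqref{dot} takes values in $[2\rho-1,1]$, is regular of degree $\rho$, and has nontrivial eigenvalues $t_j$.

Every Borel probability measure on the Polish space $\B$ is the law of a map on $[0,1]$, and the homomorphism densities of \eqref{dot} depend only on this law. Finally, \eqref{rate} follows from \eqref{split}.
\end{proof}

We call $\mu$ a \emph{latent measure} of $V$. The lemma shows that $\sum_jt_j\le\kappa$. Conversely, every positive list with $\sum_j t_j\le\kappa$ occurs under (A): take the coordinates of $v$ to be $\pm\sqrt{s_j}$ with independent uniform signs. For finite $k$ this gives a step function.

\section{Uniqueness and symmetry}\label{sec.unique}

\begin{thm}\label{thm.unique}
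Assume (A). The energy $E$ has exactly one minimizer $\mu_S$ on $\cP_S$, and $V^*=V_{\mu_S}$ is typical for $U$. Furthermore,
\begin{itemize}
\item[(i)] every latent measure of every graphon in $\widehat V^*$ equals $\mu_S$;
\item[(ii)] $\mu_S$ is invariant under all orthogonal maps commuting with $S$;
\item[(iii)] if some $t_j$ is a multiple eigenvalue, then $\widehat V^*$ contains no step function.
\end{itemize}
\end{thm}

In two cases the minimizer is explicit. Let $\sigma$ be the uniform probability measure on $\mathbb S^{k-1}$.

\begin{thm}\label{thm.sphere}
Assume (A) with $k<\infty$.
\begin{itemize}
\item[(i)] If $t_1=\dots=t_k=t$, then $\mu_S$ is uniform on the sphere of radius $\sqrt{kt/\kappa}$. Thus the typical graphon, realized on $(\mathbb S^{k-1},\sigma)$, is
\begin{equation}\label{sphere}
V^*(u,u')=\rho+kt\ip u{u'}.
\end{equation}
\item[(ii)] If $\sum_jt_j=\kappa$ and $t_k\ge\kappa/(k+2)$, then $d\mu_S=\frac k2\big((k+2)\ip u{Su}-1\big)\,d\sigma(u)$.
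\end{itemize}
\end{thm}

Both theorems follow from the next lemma, whose proof we give after theirs.

\begin{lem}\label{lem.convex}
Assume (A). For distinct $\mu,\nu\in\cP_S$ we have $E(\nu-\mu)>0$. If $\mu\in\cP_S$ satisfies $\int\Pi_\mu\,d(\nu-\mu)\ge0$ for all $\nu\in\cP_S$, then $\mu$ minimizes $E$ on $\cP_S$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm.unique}]
The lower semicontinuous function $I_p$ attains its minimum on the compact set $\widehat\cC(U)$. By Lemma~\ref{lem.latent}, $E$ attains its minimum on $\cP_S$. The identity
$$
E\Big(\frac{\mu+\nu}2\Big)=\frac{E(\mu)+E(\nu)}2-\frac{E(\nu-\mu)}4
$$
and Lemma~\ref{lem.convex} show that the minimizer is unique. By \eqref{rate}, $V^*$ is typical and (i) holds. An orthogonal map commuting with $S$ preserves both $\cP_S$ and $E$, so uniqueness gives (ii).

A step function has a finitely supported latent measure. If $t_i=t_j$ with $i\neq j$, the $(i,j)$-marginal of $\mu_S$ is rotation invariant and is not concentrated at the origin. Its support is therefore infinite, and (iii) follows from (i).
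\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.sphere}]
(i) By Theorem~\ref{thm.unique}, $\mu_S$ is the law of $ru$, where $u$ has law $\sigma$, $r\in[0,1]$ is independent of $u$, and $\mathbb E r^2=kt/\kappa$. Every such law belongs to $\cP_S$, and its energy is
$$
\sum_{j\ge1}c_{2j}\|M_{2j}(\sigma)\|^2\,(\mathbb Er^{2j})^2.
$$
By Jensen's inequality each term is smallest when $r$ is constant.

(ii) Call the stated measure $\mu$. Its density is nonnegative because $s_k\ge1/(k+2)$. The formula $\int uu^{\mathsf T}\ip u{Su}d\sigma=(2S+\operatorname{tr}S\cdot\mathrm{Id})/(k(k+2))$ shows that $\mu\in\cP_S$. Since $\operatorname{tr}S=1$, every $\nu\in\cP_S$ is carried by $\mathbb S^{k-1}$. By the Funk--Hecke formula, $\Pi_\mu$ restricted to the sphere is a sum of spherical harmonics of degrees $0$ and $2$. Hence $\int\Pi_\mu\,d(\nu-\mu)=0$, and Lemma~\ref{lem.convex} applies.
\end{proof}

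\begin{proof}[Proof of Lemma~\ref{lem.convex}]
By \eqref{moments}, $E(\nu-\mu)\ge0$. In case of equality all moments of $\mu$ and $\nu$ agree. Then their finite-dimensional marginals agree by the Weierstrass theorem, so $\mu=\nu$. The second claim follows from $E(\nu)-E(\mu)=2\int\Pi_\mu\,d(\nu-\mu)+E(\nu-\mu)$.
\end{proof}

\section{Splitting a double eigenvalue}\label{sec.ring}

Let $k=2$. When $t_1\ne t_2$, Theorem~\ref{thm.unique} provides only two reflection symmetries, and these are compatible with a step function. We show that the circle nevertheless persists.

\begin{thm}\label{thm.ring}
Let $\rho\in(1/2,1)$ and $0<t_0<\kappa/2$. There is $\delta>0$ with the following property. If (A) holds with $k=2$ and $|t_1-t_0|,|t_2-t_0|<\delta$, then $\mu_S$ is supported on a real-analytic convex closed curve and has a positive continuous density with respect to arc length. In particular, the typical graphon is not equivalent to a step function.
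\end{thm}

Let $\T=\R/2\pi\mathbb Z$, let $\fint$ denote the mean over $\T$, and put $e(x)=(\cos x,\sin x)$, $J=\operatorname{diag}(1,-1)$. We label circles by $\tau>0$, the squared radius being
$$
s=1/\cosh\tau .
$$
The potential of the uniform measure on the circle $\sqrt s\,e$ has the form $\varphi(|z|^2)$, where $\varphi$ is a power series with positive coefficients in all degrees $\ge1$. Put
$$
B_0=2\varphi'(s)\,\mathrm{Id},\qquad\Phi_0(z)=\varphi(|z|^2)-\tfrac12\ip z{B_0z},\qquad\Lambda=4s^2\varphi''(s)>0.
$$
Since $\varphi$ is strictly convex, $\Phi_0$ attains its minimum over $\B$ exactly on this circle. Its Hessian at $\sqrt s\,e(x)$ is $s^{-1}\Lambda\,e(x)e(x)^{\mathsf T}$.

\begin{lem}\label{lem.curve}
Let $\cT\subset(0,\infty)$ be a compact interval. There are $C,\epsilon_0>0$ such that for $\tau\in\cT$ and $|\epsilon|\le\epsilon_0$ one can find a real-analytic $v:\T\to\R^2$, a continuous $w:\T\to\R$, and a diagonal matrix $B$ with the following properties:
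\begin{itemize}
\item[(a)] $v(x+\pi)=-v(x)$, $v(-x)=Jv(x)$, and $w$ is even and $\pi$-periodic with $\fint w=1$;
\item[(b)] $\|v-\sqrt s\,e\|_{C^2}+\|w-1\|_\infty+\|B-B_0\|\le C|\epsilon|$;
\item[(c)] $\fint(v_1^2-v_2^2)w=\epsilon$, and for all $x\in\T$
\begin{equation}\label{EL}
\cR(x):=\fint h'(\ip{v(x)}{v(y)})\,v(y)w(y)\,dy-Bv(x)=0;
\end{equation}
\item[(d)] for fixed $\epsilon$, the number $\fint|v|^2w$ depends continuously on $\tau$.
\end{itemize}
\end{lem}

We deduce the theorem first and prove the lemma afterwards.

\begin{proof}[Proof of Theorem~\ref{thm.ring}]
Choose $\cT$ whose interior contains the solution of $1/\cosh\tau=2t_0/\kappa$, and put $\epsilon=s_1-s_2$. By (b), $\fint|v|^2w=1/\cosh\tau+O(\epsilon)$ uniformly on $\cT$. For small $\delta$, (d) and the intermediate value theorem give $\tau\in\cT$ with $\fint|v|^2w=s_1+s_2$. Let $\mu$ be the image of $w\,dx/2\pi$ under $v$. By (b), $w>0$, and $v$ parametrizes a convex curve inside the open unit disk which meets every ray from the origin exactly once. By (a) and (c), $\mu\in\cP_S$.

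Let $\Phi(z)=\Pi_\mu(z)-\frac12\ip z{Bz}$. Equation \eqref{EL} says that $\nabla\Phi=0$ on the curve, so $\Phi$ equals a constant $\Phi_*$ there. The curve stays at a fixed distance from the unit circle, so (b) gives $\|\Phi-\Phi_0\|_{C^2(\B)}=O(\epsilon)$. Take an annulus $N$ around $|z|=\sqrt s$, of width independent of $\tau\in\cT$, on which $\partial_r^2\Phi_0$ is bounded below by a positive constant. For small $\epsilon$ the curve lies in $N$, the function $\Phi$ is convex on each radial segment of $N$, and $\Phi>\Phi_*$ on $\B\setminus N$. Each of these segments contains a critical point with value $\Phi_*$. Hence $\Phi\ge\Phi_*$ on $\B$.

Every $\nu\in\cP_S$ has the same covariance as $\mu$. Therefore
$$
\int\Pi_\mu\,d(\nu-\mu)=\int\Phi\,d\nu-\Phi_*\ge0,
$$
and $\mu=\mu_S$ by Lemma~\ref{lem.convex}. The last assertion follows from Theorem~\ref{thm.unique}(i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.curve}]
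We extend $\ip\cdot\cdot$ bilinearly to $\mathbb C^2$. Let $\cB$ and $\cA_\tau$, $\tau\ge0$, be the Banach algebras of functions on $\T$ with the norms
$$
\|f\|_\cB=\sum_m|\hat f(m)|,\qquad\|f\|_\tau=\sum_m(1+|m|)e^{\tau|m|}|\hat f(m)|.
$$
For $\tau>0$, elements of $\cA_\tau$ are holomorphic in the strip $|\operatorname{Im}x|<\tau$ and $C^1$ on its closure. If $f$ is periodic, holomorphic in this strip, and continuous on its closure, then
\begin{equation}\label{trace}
\|f\|_\tau\le\|f(\cdot+i\tau)\|_0+\|f(\cdot-i\tau)\|_0\le2\|f\|_\tau.
\end{equation}
The superscripts $\ev$ and $\od$ denote the subspaces of real $\pi$-periodic functions that are even and odd, respectively. We write $f_m$ for the coefficient of $\cos mx$ or $\sin mx$ in such a function. Only even $m\ge0$ occur.

We look for a solution of the form
$$
v=\sqrt s\,\big((1+\alpha)e+\psi e'\big),\qquad w=1+\omega,\qquad B=B_0+b_0\,\mathrm{Id}+b_1J,
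$$
with $\alpha\in\cA^\ev_\tau$, $\psi\in\cA_\tau^\od$, $\omega\in\cB^\ev$, $\omega_0=0$, and $b_0,b_1\in\R$. Then (a) holds. All bounds below are uniform in $\tau\in\cT$.

\medskip\noindent\emph{Step 1. The parametrization.}
We use the freedom of reparametrizing the curve to require that
\begin{equation}\label{gauge}
\ip{v(x+i\tau/2)}{v(x-i\tau/2)}=1.
\end{equation}
The left-hand side is a bounded quadratic polynomial map $\cA^\ev_\tau\times\cA_\tau^\od\to\cA^\ev_{\tau/2}$ of $(\alpha,\psi)$. Its value at the origin is $s\cosh\tau=1$, and its derivative there is
$$
(\alpha,\psi)\mapsto2\sum_m\Big(\alpha_m\cosh\frac{m\tau}2+\psi_m\tanh\tau\,\sinh\frac{m\tau}2\Big)\cos mx.
$$
In $\alpha$ this is an isomorphism $\cA^\ev_\tau\to\cA^\ev_{\tau/2}$. By the Implicit Function Theorem, near the origin \eqref{gauge} is equivalent to $\alpha=\alpha(\psi)$, where $\alpha(\cdot)$ is smooth, $\alpha(0)=0$, and the derivative at $0$ is given by
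\begin{equation}\label{alpha}
\alpha_m=-\tanh\tau\,\tanh(m\tau/2)\,\psi_m.
\end{equation}
From now on $\alpha=\alpha(\psi)$. Since \eqref{gauge} holds on the closed strip $|\operatorname{Im}x|\le\tau/2$, we have
\begin{equation}\label{zero}
\ip{v(y\pm i\tau)}{v(y)}=1,\qquad y\in\T.
\end{equation}

\medskip\noindent\emph{Step 2. The components of $\cR$ are smooth functions of $(\psi,\omega,b_0,b_1)$ with values in $\cA_\tau$.}
For $|\operatorname{Im}x|\le\tau$ and $y\in\T$ put
$$
Q(x,y)=\frac{1-\ip{v(x)}{v(y)}}{1-s\cos(x-y)},\qquad
\widetilde Q(x,y)=\frac{1+\beta\ip{v(x)}{v(y)}}{1+\beta s\cos(x-y)}.
$$
Let $\cK=C(\T;\cA_\tau)$ be the Banach algebra of kernels that belong to $\cA_\tau$ in $x$, continuously in $y$. As $\beta<1$, the denominator of $\widetilde Q$ has positive real part in a strictly wider strip. So $\psi\mapsto\widetilde Q$ is a smooth map into $\cK$.

In the closed strip, the denominator of $Q$ vanishes only at $x=y\pm i\tau$ (mod $2\pi$), and these zeros are simple. The numerator is $C^1$ and vanishes there by \eqref{zero}. Thus $Q(\cdot,y)$ is holomorphic in the strip and extends continuously to its closure. Using \eqref{zero} once more, we find for real $\xi$ that
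$$
Q(\xi\pm i\tau,y)=\ip{v(\xi\pm i\tau)}{D_\pm v(\xi,y)},\qquad
D_\pm f(\xi,y)=\frac{f(\xi)-f(y)}{1-s\cos(\xi-y\pm i\tau)}.
$$
The last denominator is a smooth function of $\xi-y\in\T$ whose only zero is simple and lies at the origin. Hence $D_\pm:C^3(\T)\to C^2(\T^2)$ is bounded. Moreover, $\cA_\tau\subset C^3(\T)$ and $C^2(\T)\subset\cA_0$ continuously. So the two boundary traces of $Q$ are bounded quadratic functions of $v$ with values in $C(\T;\cA_0)$. By \eqref{trace}, $Q\in\cK$, and the traces identify $\cK$ with a closed subspace of $C(\T;\cA_0)^2$. Therefore $\psi\mapsto Q$ is a smooth map into $\cK$.

At $\psi=0$ we have $Q=\widetilde Q=1$. So for small $\psi$ the logarithms of $Q$ and $\widetilde Q$ are defined by power series in $\cK$ and are smooth in $\psi$. Since $h'(u)=\log(1+\beta u)-\log(1-u)$, for real $x,y$ we have
\begin{equation}\label{kernel}
h'(\ip{v(x)}{v(y)})=h'(s\cos(x-y))+\log\widetilde Q(x,y)-\log Q(x,y).
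\end{equation}
The function $\log(1+\beta s\cos x)$ is holomorphic in a wider strip, and
\begin{equation}\label{log}
-\log(1-s\cos x)=\mathrm{const}+\sum_{m\ne0}\frac{e^{-\tau|m|}}{|m|}e^{imx}.
\end{equation}
Hence the Fourier coefficients of $h'(s\cos x)$ are $O(e^{-\tau|m|}/(1+|m|))$, and convolution with this function is bounded from $\cB$ to $\cA_\tau$. Integration against a kernel from $\cK$ is bounded between the same spaces. As $vw$ depends smoothly on $(\psi,\omega)$ in $\cB\times\cB$, the claim follows from \eqref{kernel}.

\medskip\noindent\emph{Step 3. The linearization.}
The function $\cR$ has the same symmetries as $v$. So
$$
\cF(\psi,\omega,b_0,b_1)=\Big(\sqrt s\,\ip\cR e,\ \sqrt s\,\ip\cR{e'},\ \fint(v_1^2-v_2^2)w\Big)
$$
is a smooth map into $\cA_\tau^\ev\times\cA_\tau^\od\times\R$, with $\cF(0)=0$. We show that $\cF'(0)$ is invertible. It may be computed pointwise for real $x$.

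Let $\alpha$ now stand for the first variation \eqref{alpha}, and put $\chi=\omega-\psi'$. The map $(\psi,\omega)\mapsto(\alpha,\chi)$ is an isomorphism onto the pairs of mean zero functions in $\cA^\ev_\tau\times\cB^\ev$, so we use $(\alpha,\chi)$ as variables. Define
$$
H_m(a)=\fint h(a\cos y)\cos my\,dy=\sum_jc_j\gamma_{jm}a^j,\qquad
H_m^{(l)}=\sum_jj^lc_j\gamma_{jm}s^j,
$$
where $\gamma_{jm}=\fint\cos^jy\,\cos my\,dy\ge0$. To first order, $v(y)=\sqrt s\,(1+\alpha(y))\,e(y+\psi(y))$. After an integration by parts, the first variation of the potential $\fint h(\ip z{v(y)})w(y)dy$ at $z=re(x)$ is
$$
\sum_m\big(H_m(a)\chi_m+aH_m'(a)\alpha_m\big)\cos mx,\qquad a=r\sqrt s.
$$
We apply $r\partial_r$ and $\partial_x$ at $r=\sqrt s$, and add the terms coming from the Hessian of $\Phi_0$ and from $B-B_0$. The three components of $\cF'(0)$ are then
\begin{gather*}
\sum_{m\ge2}\Big(H^{(1)}_m\chi_m+(H_m^{(2)}+\Lambda)\alpha_m\Big)\cos mx-sb_0-sb_1\cos2x,\\
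-\sum_{m\ge2}m\Big(H^{(0)}_m\chi_m+H_m^{(1)}\alpha_m\Big)\sin mx+sb_1\sin2x,\\
\tfrac s2\,(2\alpha_2+\chi_2).
\end{gather*}
This operator is block diagonal in $m$. The block $m=0$ is $b_0\mapsto-sb_0$.

The block $m=2$ acts on $(\alpha_2,\chi_2,b_1)$ and includes the third component. On its kernel $\chi_2=-2\alpha_2$, and adding the other two equations gives
$$
0=\big(H_2^{(2)}-4H_2^{(1)}+4H_2^{(0)}+\Lambda\big)\alpha_2=\Big(\sum_j(j-2)^2c_j\gamma_{j2}s^j+\Lambda\Big)\alpha_2.
$$
So $\alpha_2=\chi_2=b_1=0$, and this block is invertible.

Now let $m\ge4$. Only even $j$ contribute to $H_m$, and for them $1\le j(j-1)c_j\le2$. Hence $H^{(0)}_m$ lies between one and two times the $m$th Fourier coefficient of $(1-s\cos y)\log(1-s\cos y)$. By \eqref{log} this coefficient is
$$
e^{-\tau m}\,\frac{1+m\tanh\tau}{m(m^2-1)}.
$$
Thus $H_m^{(0)}\asymp m^{-2}e^{-\tau m}$. Next, $H_m^{(1)}$ is a Fourier coefficient of $s\cos y\;h'(s\cos y)$, so it is $O(m^{-1}e^{-\tau m})$. Clearly $H_m^{(2)}=O(1)$. To account for the norms, we use the coordinates $(\chi_m,me^{\tau m}\alpha_m)$ and multiply both outputs by $me^{\tau m}$. The block becomes
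$$
\begin{pmatrix}me^{\tau m}H_m^{(1)}&H^{(2)}_m+\Lambda\\-m^2e^{\tau m}H_m^{(0)}&-mH_m^{(1)}\end{pmatrix}.
$$
Its entries are bounded in $m$. The Cauchy--Schwarz inequality gives $(H_m^{(1)})^2\le H^{(0)}_mH_m^{(2)}$, so the determinant is at least $\Lambda m^2e^{\tau m}H_m^{(0)}$, which is bounded away from zero. The inverse blocks are therefore uniformly bounded. All our norms are weighted $\ell^1$ norms, so $\cF'(0)$ has a bounded inverse.

\medskip\noindent\emph{Step 4. Conclusion.}
The bounds on $\cF'(0)^{-1}$, and on the first two derivatives of $\cF$ in a fixed ball, are uniform in $\tau\in\cT$. By the Inverse Function Theorem there are $C_1,\epsilon_0>0$ such that for $|\epsilon|\le\epsilon_0$ the system formed by \eqref{gauge} and (c) has exactly one solution with
\begin{equation}\label{small}
\|\alpha\|_\tau+\|\psi\|_\tau+\|\omega\|_\cB+|b_0|+|b_1|\le C_1|\epsilon|.
\end{equation}
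This proves (b) and (c).

For (d), fix $\epsilon$ and let $\tau_n\to\tau$ in $\cT$. Any subsequence of the corresponding solutions has a further subsequence along which $b_0$, $b_1$, and all Fourier coefficients of $\alpha,\psi,\omega$ converge. By Fatou's lemma the limit satisfies \eqref{small} at $\tau$. By \eqref{small}, the curves converge uniformly on $|\operatorname{Im}x|\le3\tau/4$, and the densities converge weakly in $L^2(\T)$. So \eqref{gauge} and (c) pass to the limit for real $x$, and so does $\fint|v|^2w$. By uniqueness, the limit is the solution at $\tau$.
\end{proof}

\section{Large deviations}\label{sec.ldp}

We now return to random graphs. We use the following LDP, proved in \cite{CV} for constant $W$ and in \cite[Theorem~4.1]{DM} in general. The rate function is normalized for the speed $n^2/2$.

\begin{thm}[\cite{CV,DM}]\label{thm.ldp}
Let $W$ be bounded away from $0$ and $1$. Then $I_W$ is lower semicontinuous on $\widehat\cW_0$, and for open $O$ and closed $F$,
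$$
\liminf_{n\to\infty}\frac2{n^2}\log\P(\widehat W^n\in O)\ge-\inf_OI_W,\qquad
\limsup_{n\to\infty}\frac2{n^2}\log\P(\widehat W^n\in F)\le-\inf_FI_W.
$$
\end{thm}

The rare event of interest is $A_{n,\eta}=\{d(W^n,U)\le\eta\}$. The next statement is the usual conditioning argument (cf.~\cite{CV}).

\begin{thm}\label{thm.cond}
Let $W$ be bounded away from $0$ and $1$, and let $V^*$ be typical for $(U,W)$. Then the upper and the lower limit of $2n^{-2}\log\P(A_{n,\eta})$ as $n\to\infty$ both tend to $-I_W(\widehat V^*)$ as $\eta\downarrow0$. For every $\varepsilon>0$ there are $c,\eta_0>0$ such that for $0<\eta\le\eta_0$ and all sufficiently large $n$,
$$
\P\big(\delta_\Box(W^n,V^*)\ge\varepsilon\ \big|\ A_{n,\eta}\big)\le e^{-cn^2}.
$$
In particular, under (A) and for $W\equiv p$ this holds with $V^*=V_{\mu_S}$ and the rate $R(\rho\Vert p)+\kappa E(\mu_S)$.
\end{thm}
\begin{proof}
The compact set $F_\eta=\{\widehat V:\ d(V,U)\le\eta\}$ contains a neighborhood of $\widehat V^*$. So the lower limit is at least $-I_W(\widehat V^*)$ for every $\eta>0$. As $\eta\downarrow0$, the sets $F_\eta$ decrease to $\widehat\cC(U)$, and lower semicontinuity gives $\inf_{F_\eta}I_W\uparrow I_W(\widehat V^*)$. This proves the first claim.

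Apply the same argument to $F_\eta\cap\{\delta_\Box(\cdot,V^*)\ge\varepsilon\}$. Since the minimizer is unique, there are $c,\eta_0>0$ such that
\begin{equation}\label{gap}
\limsup_{n\to\infty}\frac2{n^2}\log\P\big(A_{n,\eta_0},\ \delta_\Box(W^n,V^*)\ge\varepsilon\big)\le-I_W(\widehat V^*)-4c.
\end{equation}
Dividing by $\P(A_{n,\eta})$ gives the second claim.
\end{proof}

The measure $\mu_S$ can be read off from the eigenvectors of the conditioned graph. Let $k<\infty$, and let $\xi_1,\dots,\xi_k\in\R^n$ be any orthonormal eigenvectors of the adjacency matrix for its second through $(k+1)$st largest eigenvalues. Let $\mu^n$ be the empirical measure of the $n$ points $\big(\sqrt{ns_j}\,\xi_j(i)\big)_{j\le k}\in\R^k$, $1\le i\le n$.

\begin{cor}\label{cor.embed}
Assume (A) with $k<\infty$, and let $W\equiv p$. For every $\varepsilon>0$ there are $c,\eta_0>0$ such that for $0<\eta\le\eta_0$ and large $n$, conditionally on $A_{n,\eta}$, the quadratic Wasserstein distance between $\mu^n$ and $\mu_S$ is less than $\varepsilon$ with probability at least $1-e^{-cn^2}$.
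\end{cor}
\begin{proof}
By Theorem~\ref{thm.cond} it suffices to show that $\mu^n\to\mu_S$ along any deterministic sequence of graphs converging to $\widehat V^*$. After rearrangements, which do not change the laws of the eigenfunctions, the convergence holds in the cut norm. Note that $t_1\le\kappa<\rho$. The spectral projections for a small interval around each $t_j$ converge in the operator norm \cite{Sze}, \cite[Lemma~3.3]{GM}, and their limits have finite rank. Hence every subsequence has a further subsequence along which the eigenfunctions corresponding to $\sqrt n\,\xi_j$ converge in $L^2$ to orthonormal eigenfunctions $f_j$ of $K_{V^*}$ with eigenvalues $t_j$. The law of $(\sqrt{s_j}f_j)_j$ is $\mu_S$ by Theorem~\ref{thm.unique}(i).
\end{proof}

\section{Examples}\label{sec.example}

\subsection{Block models}
Let $U_{q,a,b}$ be the step function with $q$ equal blocks which equals $a$ on the diagonal blocks and $b$ elsewhere. It is regular of degree $\rho=(a+(q-1)b)/q$, and its only nontrivial eigenvalue $t=(a-b)/q$ has multiplicity $q-1$. For this model we can prescribe the entire adjacency spectrum $\theta_1(G)\ge\dots\ge\theta_n(G)$, including the bulk. For a graph $G$ on $\{1,\dots,n\}$, let $\cE_\eta(G)$ be the set of graphs $G'$ on the same vertices with
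$$
\sum_{i=1}^n\big(\theta_i(G')-\theta_i(G)\big)^2\le\eta^2n^2.
$$

\begin{cor}\label{cor.sbm}
Let $q\ge3$ and $a,b\in[0,1]$ with $(a-b)(\rho-\frac12)>0$. Let $G_n\sim\mathbb G(n,U_{q,a,b})$, and let $V^*=\rho+(a-\rho)\ip u{u'}$ on $(\mathbb S^{q-2},\sigma)$. For every $\varepsilon>0$ there are $c,\eta_1>0$ such that, for $0<\eta\le\eta_1$, the following holds with probability tending to one. All but a fraction $e^{-cn^2}$ of the graphs in $\cE_\eta(G_n)$ are within cut distance $\varepsilon$ of $V^*$.
\end{cor}
\begin{proof}
Write $U=U_{q,a,b}$. By Theorem~\ref{thm.sphere}(i), applied to $U$ or to $1-U$, the graphon $V^*$ is typical for $U$. Realize it on $[0,1]$, and let $G_n'\sim\mathbb G(n,V^*)$ be independent of $G_n$. We first show that
\begin{equation}\label{same}
\P\big(G'_n\in\cE_\eta(G_n)\big)\to1.
\end{equation}
We use two facts about symmetric $n\times n$ matrices $\Xi$ with independent centered entries bounded by $1$. First, $\|\Xi\|\le C\sqrt n$ with probability tending to one \cite[Section~4.4]{Ver}. Second, suppose the variance profiles, viewed as step functions, converge in $L^1$ to a kernel with constant row integrals $\varsigma^2$. Then the empirical spectral distribution of $\Xi/\sqrt n$ converges weakly in probability to the semicircle law of variance $\varsigma^2$ \cite{Zhu}.

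Both $U(1-U)$ and $V^*(1-V^*)$ have constant row integrals $\rho-\rho^2-(q-1)t^2$. In both models the expected adjacency matrix is, up to a diagonal matrix of norm at most one, a matrix of rank at most $q$ with eigenvalues $n\rho+o(n)$ and $nt+o(n)$, the latter $q-1$ times. By Weyl's inequalities, the $q$ outlying eigenvalues of $G_n$ and $G_n'$ agree up to $o(n)$. The remaining eigenvalues, divided by $\sqrt n$, lie in a fixed interval and by interlacing have the same limiting distribution. So the two empirical distributions are at quadratic Wasserstein distance $o(1)$, and these eigenvalues contribute $o(n^2)$ to the sum of squares. This proves \eqref{same}.

By \eqref{same} and Markov's inequality, with probability tending to one $G_n$ satisfies both $\P(G_n'\in\cE_\eta(G_n)\,|\,G_n)=1-o(1)$ and $d(G_n,U)\le\eta$. Fix such a $G_n$. The Shannon entropy of $G'_n$ is then at most $\log|\cE_\eta(G_n)|+o(n^2)$. By Jensen's inequality it is at least $\frac{n^2}2(\log2-I_{1/2}(\widehat V^*))-O(n)$. Hence
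$$
|\cE_\eta(G_n)|\ge2^{\binom n2}\exp\Big(-\frac{n^2}2I_{1/2}(\widehat V^*)-o(n^2)\Big).
$$
Since $\cL(G)=n^{-2}\sum_i\theta_i(G)^2\le1$, every $G'\in\cE_\eta(G_n)$ satisfies $d(G',G_n)\le2\eta$, and so $d(G',U)\le3\eta$. It remains to apply \eqref{gap} with $W\equiv1/2$ and to take $\eta_1=\eta_0/3$.
\end{proof}

The tripartite example of the introduction is the case $q=3$, $a=0$, $b=1/2$.

\subsection{Ring networks and small-world graphs}
Assume (A) with $k=2$ and $t_1=t_2=t$. Then \eqref{sphere} is the ring network $V^*=\rho+2t\cos2\pi(x-y)$. The Fourier expansion of the logarithm gives
$$
\Upsilon(V^*,\rho)=\rho\,g\Big(\frac{2t}\rho\Big)+\kappa\,g\Big(\frac{2t}\kappa\Big),\qquad g(u)=1-\sqrt{1-u^2}+\log\frac{1+\sqrt{1-u^2}}2.
$$

The same graphon is selected when the underlying model is a small-world graph as in \cite{GM}. Let $W(x,y)=p_1$ if the distance from $x-y$ to $\mathbb Z$ is at most $r$, and $W(x,y)=p_0$ otherwise, where $0<p_0<p_1<1$ and $0<r<1/2$. On $1^\perp$, the kernel $\log\frac W{1-W}$ has eigenvalues
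$$
\ell_m=\frac{\sin2\pi mr}{\pi m}\,\log\frac{p_1(1-p_0)}{p_0(1-p_1)}\le\ell_1,\qquad m\ge1.
$$
So the last integral in \eqref{split} is at most $2t\ell_1$ for all $V\in\cC(U)$, with equality for $V^*$. The term $\Upsilon(V,\rho)$ is minimized only on $\widehat V^*$. Hence $V^*$ is typical for $(U,W)$, and Theorem~\ref{thm.cond} holds with the rate
$$
\Upsilon(\rho,W)+\rho\,g(2t/\rho)+\kappa\,g(2t/\kappa)-2t\ell_1.
$$

One may also ask when a ring network $U(x,y)=K(x-y)$ satisfying (A), with $K$ even and $1$-periodic, is typical for its own spectrum. This happens if and only if $K$ contains exactly one frequency $m\ge1$. Sufficiency is Theorem~\ref{thm.sphere}(i). If two frequencies $m\ne m'$ occur, the law of $(e^{2\pi imx},e^{2\pi im'x})$ is not invariant under all rotations of the first coordinate. By Theorem~\ref{thm.unique}, $U$ is then not typical.

\subsection{The threshold $1/2$}
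The restriction on the degree in (A) cannot be dropped. Part (ii) below uses Jensen's inequality in the manner of \cite{RS}.

\begin{proposition}\label{prop.sharp}
\begin{itemize}
\item[(i)] Let $k\ge2$ and $0<kt\le\rho\le1/2$. Then the spherical graphon \eqref{sphere} is not typical for itself.
\item[(ii)] Let $q\ge3$, $a>b$, and $a+b=1$, so that $\rho<1/2$. Then $U_{q,a,b}$ is typical for itself.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Replace $\sigma$ by $(1+Y)\sigma$, where $Y(u)=\operatorname{Re}(u_1+iu_2)^3$. The mean and all even moments are unchanged, so the new graphon is in the same isospectral class. Its third moment tensor is nonzero. Thus $\iint(V-\rho)^3$ has changed, and the two graphons are not equivalent. Formulas \eqref{moments} and \eqref{rate} still apply, because $kt/\kappa\le1/\beta$. Now $\beta\ge1$, so $c_m\le0$ for odd $m$. Hence the rate has not increased. It has strictly decreased if $\rho<1/2$.

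(ii) Every $V\in\cC(U_{q,a,b})$ has the same $\iint V$ and $\iint V^2$, so $\iint(V-\frac12)^2=(a-\frac12)^2$. By \eqref{h} with $\beta=1$, $R(u\Vert\frac12)$ is a strictly convex function of $(u-\frac12)^2$. Hence the minimizers of $I_{1/2}$ are exactly the members of the class with values in $\{a,b\}$.

For such a $V$, the kernel $Z=(V-b)/(a-b)$ is $0/1$-valued. Since $V$ is regular, the only nonzero eigenvalue of $K_Z$ is $1/q$, of multiplicity $q$. So $Z=\ip{z(x)}{z(y)}$, where $z:[0,1]\to\R^q$ has second moment matrix $\mathrm{Id}/q$. By continuity, any two points in the support of the law of $z$, equal or not, have inner product $0$ or $1$. As $\int|z|^2=1$, the support consists of unit vectors, and distinct ones are orthogonal. It is therefore an orthonormal basis with equal masses, and $V$ is equivalent to $U_{q,a,b}$.
\end{proof}

\section{Discussion}\label{sec.discuss}

In the examples of \cite{GM} the rare event is an atypical number of edges, and the eigenspaces are those of the underlying model. When the eigenvalues themselves are prescribed, as in (A), the eigenspaces are chosen by entropy, and an eigenvalue crossing leaves a continuous symmetry in the graph. This bears on the practice of inferring $q$ communities from $q$ outlying eigenvalues. In the range of Corollary~\ref{cor.sbm}, almost every graph with approximately the spectrum of the block model has a different structure. By Corollary~\ref{cor.embed}, in the assortative case the spectral embedding of the conditioned graph spreads over a sphere and does not gather in $q$ clusters.

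Several questions remain open. Theorem~\ref{thm.ring} is local and concerns two nontrivial eigenvalues. We do not know how far the curve can be continued, or whether the sphere persists under splitting for $k\ge3$ outside the family of Theorem~\ref{thm.sphere}(ii). For positive nontrivial eigenvalues and $\rho<1/2$, for eigenvalues of both signs, and for irregular graphons, the convexity argument is not available. Proposition~\ref{prop.sharp} shows that block models can be typical in the first of these regimes, and it would be interesting to determine exactly which ones are.

\begin{thebibliography}{99}

\bibitem{BKN} \'A.~Backhausz, C.~Kuehn, and S.~B.~van der Niet, \emph{Graphons, geometry, and dynamics: forward and inverse perspectives}, arXiv:2605.02514.

\bibitem{BG} B.~B.~Bhattacharya and S.~Ganguly, \emph{Upper tails for edge eigenvalues of random graphs}, arXiv:1811.07554.

\bibitem{BGMPV} D.~Bilyk, A.~Glazyrin, R.~Matzke, J.~Park, and O.~Vlasiuk, \emph{Energy on spheres and discreteness of minimizing measures}, arXiv:1908.10354.

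\bibitem{BCGPS} C.~Borgs, J.~Chayes, J.~Gaudio, S.~Petti, and S.~Sen, \emph{A large deviation principle for block models}, arXiv:2007.14508.

\bibitem{CHHS} A.~Chakrabarty, R.~S.~Hazra, F.~den Hollander, and M.~Sfragara, \emph{Large deviation principle for the maximal eigenvalue of inhomogeneous Erd\H{o}s--R\'enyi random graphs}, arXiv:2008.08367.

\bibitem{CV} S.~Chatterjee and S.~R.~S.~Varadhan, \emph{The large deviation principle for the Erd\H{o}s--R\'enyi random graph}, European J. Combin. \textbf{32} (2011), 1000--1017.

\bibitem{DLM} C.~Davies, T.~Lim, and R.~J.~McCann, \emph{Classifying minimum energy states for interacting particles: spherical shells}, arXiv:2107.11718.

\bibitem{DM} P.~Dupuis and G.~S.~Medvedev, \emph{The large deviation principle for interacting dynamical systems on random graphs}, Comm. Math. Phys. \textbf{390} (2022), 545--575.

\bibitem{GM} M.~Ghandehari and G.~S.~Medvedev, \emph{The large deviation principle for $W$-random spectral measures}, arXiv:2405.04417.

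\bibitem{HILS} J.~Hladk\'y, D.~I\v{l}kovi\v{c}, J.~Le\'on, and X.~Shu, \emph{On cospectral graphons}, arXiv:2411.13229.

\bibitem{Jan} S.~Janson, \emph{Graphons, cut norm and distance, couplings and rearrangements}, New York J. Math. Monographs, vol.~4, 2013.

\bibitem{KRRS} R.~Kenyon, C.~Radin, K.~Ren, and L.~Sadun, \emph{Multipodal structure and phase transitions in large constrained graphs}, arXiv:1405.0599.

\bibitem{Kri} D.~Krioukov, \emph{Clustering implies geometry in networks}, Phys. Rev. Lett. \textbf{116} (2016), 208302.

\bibitem{Lov} L.~Lov\'asz, \emph{Large networks and graph limits}, American Mathematical Society, 2012.

\bibitem{LS} L.~Lov\'asz and B.~Szegedy, \emph{Finitely forcible graphons}, J. Combin. Theory Ser. B \textbf{101} (2011), 269--301.

\bibitem{Lu} L.~Lu, \emph{Finite-step realizations of extremal graphon eigenvalues}, arXiv:2612.22504.

\bibitem{LZ} E.~Lubetzky and Y.~Zhao, \emph{On replica symmetry of large deviations in random graphs}, arXiv:1210.7013.

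\bibitem{NRS} J.~Neeman, C.~Radin, and L.~Sadun, \emph{Typical large graphs with given edge and triangle densities}, arXiv:2110.14052.

\bibitem{RS} C.~Radin and L.~Sadun, \emph{Singularities in the entropy of asymptotically large simple graphs}, arXiv:1302.3531.

\bibitem{Sch} I.~J.~Schoenberg, \emph{Positive definite functions on spheres}, Duke Math. J. \textbf{9} (1942), 96--108.

\bibitem{Sze} B.~Szegedy, \emph{Limits of kernel operators and the spectral regularity lemma}, European J. Combin. \textbf{32} (2011), 1156--1167.

\bibitem{Ver} R.~Vershynin, \emph{High-dimensional probability}, Cambridge University Press, 2018.

\bibitem{Welch} L.~R.~Welch, \emph{Lower bounds on the maximum cross correlation of signals}, IEEE Trans. Inform. Theory \textbf{20} (1974), 397--399.

\bibitem{Zhu} Y.~Zhu, \emph{A graphon approach to limiting spectral distributions of Wigner-type matrices}, Random Structures Algorithms \textbf{56} (2020), 251--279.

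\end{thebibliography}

\end{document}
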